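\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\D}{D_\Phi}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\p}{\bm{p}}
\newcommand{\s}{\bm{s}}
\newcommand{\va}{\bm{a}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Accelerated Gradient Methods for Submodular Maximization\\ Beyond $1-1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

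\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of a monotone, $L$-smooth, DR-submodular function over a convex set of diameter $R$, given stochastic gradients of variance $\sigma^2$. Hassani, Soltanolkotabi and Karbasi proved that $T$ projected gradient steps attain $\OPT/2$ up to an error of order $LR^2/T+\sigma R/\sqrt T$. Later work raised the ratio to $1-1/e$. We improve both the ratio and the rate. For any $\kappa\ge\max\{1,LR^2/\OPT\}$, a projected gradient method with $T$ queries attains in expectation
\[
\Big(1-\frac1e+\frac{c}{\kappa}\Big)\OPT-O\Big(\frac{LR^2}{T^2}+\frac{\sigma R}{\sqrt T}\Big),
\]
where $c>0$ is an absolute constant. The bound does not depend on the dimension, and it assumes neither bounded curvature nor strong DR-submodularity. We also show that a ratio above $1-1/e+3/\kappa$ requires exponentially many queries, so the best ratio is $1-1/e+\Theta(1/\kappa)$. A mirror version of the method has the accelerated smoothness term in any norm.
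\end{abstract}

\section{Introduction}
Many objectives in learning and resource allocation have diminishing returns. In continuous domains this property is called DR-submodularity, and its best-known example is the multilinear extension of a submodular set function \cite{CCPV}. This paper concerns the problem
\begin{equation}\label{eq:problem}
\OPT=\max_{\x\in\K}F(\x),
\end{equation}
where $\K$ is compact and convex, and $F$ is monotone, DR-submodular and $L$-smooth. The function is accessed only through unbiased estimates of its gradient, with variance at most $\sigma^2$.

Although \eqref{eq:problem} is not a concave program, Hassani, Soltanolkotabi and Karbasi \cite{HSK} proved that a random iterate $\x_\tau$ of $T$ steps of stochastic projected gradient ascent satisfies
\begin{equation}\label{eq:hsk}
\E[F(\x_\tau)]\ge\frac{\OPT}{2}-O\Big(\frac{LR^2}{T}+\frac{\sigma R}{\sqrt T}\Big),
\end{equation}
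where $R$ is the diameter of $\K$. The ratio has since been raised to $1-1/e$ \cite{MHK,HKMS,Zhang}, and no larger absolute constant is possible \cite{Vondrak,PA}. However, the hard instances behind this barrier change with the margin that is being ruled out. They do not say what is possible for a given amount of smoothness. Moreover, to our knowledge the best available smoothness term is still $LR^2/T$, even with exact gradients, whereas concave problems admit $LR^2/T^2$. We therefore ask:
\begin{quote}
Can gradient methods use smoothness to converge \emph{faster}, and to a \emph{better} value than $(1-1/e)\OPT$?
\end{quote}
Both are possible with one algorithm. Let $\kappa\ge1$ be an upper bound on $LR^2/\OPT$, measured in the Euclidean norm. Our results are as follows.
\begin{itemize}
\item With $T\ge400$ stochastic gradients, a projected gradient method returns $\hat\x\in\K$ with
\begin{equation}\label{eq:headline}
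\E[F(\hat\x)]\ge\Big(1-\frac1e+\frac1{7200\,\kappa}\Big)\OPT-\frac{460\,LR^2}{T^2}-\frac{18\,\sigma R}{\sqrt T}.
\end{equation}
\item Without knowledge of $\kappa$, the method reaches $(1-1/e)\OPT-\epsilon$ with $O(1+\sqrt{LR^2/\epsilon}+\sigma^2R^2/\epsilon^2)$ queries. When $\kappa$ is known, $O(\kappa)$ exact gradients give a ratio strictly above $1-1/e$ with no additive error.
\item For $\kappa\ge20$, no algorithm with subexponentially many queries has a ratio above $1-1/e+3/\kappa$. Hence the gain in \eqref{eq:headline} has the optimal order.
\item If smoothness is measured in an arbitrary norm, the last iterate of a mirror method attains $(1-1/e-O(1/T))\OPT-O(LR^2/T^2+\sigma R/\sqrt T)$.
\end{itemize}
These results apply to every compact convex $\K$, whether or not it is down-closed or contains the origin. Like the earlier $1-1/e$ methods, and unlike the method of \cite{HSK}, ours query gradients on segments between the origin and $\K$. These queries are feasible when $\bm 0\in\K$. For general $\K$, queries outside $\K$ are necessary for any constant ratio above $1/2$ \cite{PA}.

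\section{Continuous submodular maximization}\label{sec:setting}
Let $\X\subset\R^n_+$ be a product of compact intervals. After a translation, its least point is $\bm 0$. Inequalities between vectors, the maximum $\vee$, the minimum $\wedge$ and the positive part $(\cdot)_+$ are taken coordinatewise. A continuously differentiable $F:\X\to\R_+$ is \emph{monotone} if $\nabla F\ge\bm0$. It is \emph{DR-submodular} if $\x\le\y$ implies $\nabla F(\x)\ge\nabla F(\y)$. We assume both properties throughout. Integrating the gradient along a segment gives
\begin{equation}\label{eq:concave}
\ip{\nabla F(\y)}{\y-\x}\le F(\y)-F(\x)\le\ip{\nabla F(\x)}{\y-\x}\qquad\text{for }\x\le\y.
\end{equation}
Since $F(\y)\le F(\x\vee\y)$, it follows that for all $\x,\y\in\X$,
\begin{equation}\label{eq:basic}
F(\y)-F(\x)\le\ip{\nabla F(\x)}{(\y-\x)_+}\le\ip{\nabla F(\x)}{\y}.
\end{equation}
The function is \emph{$L$-smooth} in a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, if $\|\nabla F(\x)-\nabla F(\y)\|_*\le L\|\x-\y\|$ on $\X$. In that case
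\begin{equation}\label{eq:smooth}
F(\y)\ge F(\x)+\ip{\nabla F(\x)}{\y-\x}-\tfrac L2\|\y-\x\|^2 .
\end{equation}

The constraint set $\K\subseteq\X$ is nonempty, compact and convex, and $\x^*$ denotes a maximizer of $F$ over it. A \emph{stochastic oracle with variance $\sigma^2$} answers a query $\x\in\X$ with a vector $\g$ such that, conditionally on the past,
\[
\E[\g]=\nabla F(\x)\qquad\text{and}\qquad\E\|\g-\nabla F(\x)\|_*^2\le\sigma^2 .
\]
Except in connection with the mirror method, the norm is Euclidean and the diameter is normalized as in \cite{HSK}, namely $R^2=\max_{\x,\y\in\K}\frac12\|\x-\y\|^2$. We assume $L,R,\OPT>0$, and we write $\mathcal P_\K$ for the Euclidean projection onto $\K$.

\section{Background and related work}
The ratio $1-1/e$ was obtained for multilinear extensions by the continuous greedy algorithm \cite{CCPV}. Bian et al.\ \cite{Bian} extended it to smooth DR-submodular functions, with error $O(LR^2/T)$ for exact gradients. With stochastic gradients, the value $(1-1/e)\OPT-\epsilon$ was reached with $O(1/\epsilon^3)$ queries by Mokhtari et al.\ \cite{MHK}. This was reduced to $O(1/\epsilon^2)$ by Hassani et al.\ \cite{HKMS}, through variance reduction, and by Zhang et al.\ \cite{Zhang}, through gradient ascent on a non-oblivious potential. Pedramfar and Aggarwal \cite{PA} recently determined the best ratios in terms of curvature and the weak-DR parameter. For our class, with no bound on $LR^2/\OPT$, these are $1/2$ for feasible queries and $1-1/e$ for unrestricted queries.

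Better guarantees are known under additional structure. Curvature $c<1$ gives the ratio $1-c/e$ \cite{SVW,PA}. For $\mu$-strongly DR-submodular functions, Sadeghi and Fazel \cite{SF} attain this ratio exactly after $\lceil L/\mu\rceil$ iterations. Feldman, Naor and Schwartz \cite{FNS} exceed $1-1/e$ for multilinear extensions over packing polytopes of positive density, and obtain $1-(1-1/m)^m$ for welfare maximization with $m$ players. Their gain, like ours, exploits the overlap between the iterate and the optimum. In their work it is quantified by the description of the polytope, and in ours by smoothness.

Several of our tools are borrowed. Online learners supply the directions of continuous greedy in \cite{CHK}, with one learner per step, and geometric weights on the steps appear in \cite{Feldman}. Our single learner is stochastic mirror-prox \cite{Nemirovski,JNT}, also known as optimistic mirror descent \cite{RS}. In convex optimization, such a learner yields acceleration when gradients are evaluated at running averages \cite{Cutkosky,Kavis}. We use the same principle with running sums. Our lower bound is a quantitative form of the hidden-set constructions of \cite{NW,Vondrak}. The ingredients that we believe to be new are the accelerated analysis of continuous greedy, and the thresholding and extrapolation steps that take it past $1-1/e$.

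\section{Algorithms and main results}
We first state the optimal approximation ratio, and then present the two algorithms. We have not tried to optimize the numerical constants.

\subsection{Characterizing the best approximation ratio}
\begin{definition}
For $\kappa\ge1$, an instance of \eqref{eq:problem} is \emph{$\kappa$-conditioned} if $F$ is $L$-smooth in the Euclidean norm and $LR^2\le\kappa\,\OPT$.
\end{definition}
Every smooth instance is $\kappa$-conditioned for some $\kappa$. A small $\kappa$ implies neither small curvature nor strong DR-submodularity. For example, let $F(\x)=\sum_{\{i,j\}}(x_i+x_j-x_ix_j)$, summed over the edges of a $d$-regular graph, and let $\K=\{\x\in[0,1]^n:\sum_ix_i\le n/2\}$. Then $L=d$, $R^2\le n/2$ and $\OPT\ge3nd/8$, so we may take $\kappa=4/3$. Yet the gradient vanishes at $(1,\dots,1)$, so the curvature is $1$, and the Hessian has zero diagonal.

\begin{theorem}\label{thm:ratio}
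The following hold for $\kappa$-conditioned instances.
\begin{itemize}
\item[(i)] For every $\kappa\ge1$, an algorithm using at most $1800\kappa$ exact gradients and as many projections returns $\hat\x\in\K$ with $\E[F(\hat\x)]\ge(1-\frac1e+\frac1{7200\kappa})\OPT$.
\item[(ii)] For every $\kappa\ge20$ and $T\ge1$, there is a finite family of $\kappa$-conditioned instances, on a common polytope $\K\subset[0,1]^n$ with $n=O(\kappa^3\log(\kappa T))$, with the following property. Any randomized algorithm that evaluates $(F,\nabla F)$ at no more than $T$ points of $[0,1]^n$ and returns $\hat\x\in\K$ has $\E[F(\hat\x)]\le(1-\frac1e+\frac3\kappa)\OPT$ on some member of the family.
\end{itemize}
\end{theorem}
Part (i) follows from the algorithm of the next subsection. The instances for part (ii) are given in Appendix~\ref{app:hard}.

\subsection{Accelerated (stochastic) gradient method}
As in continuous greedy, we build a solution in $N$ steps $\x_t=\x_{t-1}+\vv_t/N$, starting from $\x_0=\bm0$ and using directions $\vv_t\in\K$. Projected gradient steps are applied to the \emph{direction}. The gradient $\nabla F(\x_{t-1}+\vv/N)$ is only $(L/N)$-Lipschitz in $\vv$, so the learning rate can be of order $N/L$. This is the source of the acceleration.

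To pass $1-1/e$, during roughly the first half of the run we slightly discount the coordinates in which the iterate has already moved far. For an even $N\ge200$, set
\begin{equation}\label{eq:params}
k=20,\quad\theta=\frac kN,\quad J=\frac{N+k}2,\quad\rho=\frac N{N+1},\quad w_t=\rho^{N+1-t},\quad q=\rho^{(N-k)/2},
\end{equation}
and define
\begin{equation}\label{eq:psi}
\Psi_t(\g,\x)=\begin{cases}(1-\theta)\g+\theta\big(\g-2L(\x-\x_k)\big)_+&\text{if }k<t\le J,\\ \g&\text{otherwise.}\end{cases}
\end{equation}
The slack in the second inequality of \eqref{eq:basic} pays for this discount, up to a cost of order $\theta^2LR^2$. If the method keeps collecting value from discounted coordinates, it earns a surplus of order $\theta\,\OPT$. Otherwise its value comes from coordinates that have barely moved. Along these $F$ is nearly linear, so the extrapolated point $2\x_J-\x_k$ is a good solution. Algorithm~\ref{alg:main} randomizes between the two outcomes.

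\begin{algorithm}[t]
\caption{Accelerated (stochastic) gradient method with thresholding}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Parameters:} even $N\ge200$, batch size $B\ge1$, learning rate $\mu>0$, and \eqref{eq:params}
\STATE \textbf{Initialize:} $\x_0=\bm0$ and any $\z_0\in\K$
\FOR{$t=1$ \textbf{to} $N$}
\STATE $\tilde\x_t\leftarrow\x_{t-1}+\z_{t-1}/N$, and $\tilde\g_t\leftarrow$ the mean of $B$ oracle answers at $\tilde\x_t$
\STATE $\vv_t\leftarrow\mathcal P_\K\big(\z_{t-1}+\mu w_t\Psi_t(\tilde\g_t,\tilde\x_t)\big)$
\STATE $\x_t\leftarrow\x_{t-1}+\vv_t/N$, and $\g_t\leftarrow$ the mean of $B$ oracle answers at $\x_t$
\STATE $\z_t\leftarrow\mathcal P_\K\big(\z_{t-1}+\mu w_t\Psi_t(\g_t,\x_t)\big)$
\ENDFOR
\STATE \textbf{Output} $\hat\x=2\x_J-\x_k$ with probability $\dfrac{\theta q^2/2}{1-\theta q+\theta q^2/2}$, and $\hat\x=\x_N$ otherwise
\end{algorithmic}
\end{algorithm}

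The query points $\x_t$ and $\tilde\x_t$ lie in $\frac tN\K\subseteq\X$. Since $k+2(J-k)=N$, both possible outputs are convex combinations of the $\vv_t$, and hence lie in $\K$.

\begin{theorem}[Accelerated Stochastic Gradient Method]\label{thm:main}
Let $F$ be monotone, DR-submodular and $L$-smooth in the Euclidean norm, and let the oracle have variance $\sigma^2$. Run Algorithm~\ref{alg:main} with $\mu=\big(\frac{2L}N+\frac{2\sigma}R\sqrt{N/B}\big)^{-1}$. Then it makes $2NB$ queries and $2N$ projections, and
\begin{equation}\label{eq:main}
\E[F(\hat\x)]\ge\Big(1-\frac1e+\frac1{4N}\Big)\OPT-\frac{112\,LR^2}{N^2}-\frac{9\,\sigma R}{\sqrt{NB}}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:budget}
For a $\kappa$-conditioned instance and an integer $T\ge400$, take $N=\min\{2\lceil448\kappa\rceil,\,2\lfloor T/4\rfloor\}$ and $B=\lfloor T/(2N)\rfloor$. Then Algorithm~\ref{alg:main} makes at most $T$ queries and satisfies \eqref{eq:headline}.
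\end{corollary}

Theorem~\ref{thm:main} requires no information about $\OPT$. With $B=1$ it gives $(1-1/e)\OPT-\epsilon$ after
\[
O\Big(1+\sqrt{\frac{LR^2}{\epsilon}}+\frac{\sigma^2R^2}{\epsilon^2}\Big)
\]
queries. For exact gradients this is the square root of the $O(LR^2/\epsilon)$ bounds of \cite{HSK,Bian}. With $N=2\lceil448\kappa\rceil$ and a suitable batch size, the theorem gives the ratio $1-1/e+\Omega(1/\kappa)$, with no additive error, after $O(\kappa+\kappa^2\sigma^2R^2/\OPT^2)$ queries. The order of the noise term cannot be improved (Appendix~\ref{app:noise}).

\subsection{Accelerated stochastic mirror method}\label{sec:mirror}
As observed in \cite{HSK}, a function can be much smoother in another norm, such as $\ell_1$, than in the Euclidean norm. Fix a norm $\|\cdot\|$, and let $\Phi$ be continuous and $1$-strongly convex on $\K$ in that norm. Define
\[
\D(\y,\z)=\Phi(\y)-\Phi(\z)-\ip{\nabla\Phi(\z)}{\y-\z},\qquad
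\Prox_{\z}(\p)=\arg\max_{\vv\in\K}\{\ip{\p}{\vv}-\D(\vv,\z)\}.
\]
We make the usual assumption that $\Phi$ is differentiable at its minimizer over $\K$ and at all points returned by $\Prox$. This holds for the standard mirror maps, including the entropy \cite{Bubeck}. For the mirror method the diameter is $R^2=\max_\K\Phi-\min_\K\Phi$.

\begin{theorem}[Accelerated Stochastic Mirror Method]\label{thm:mirror}
Let $F$ be monotone, DR-submodular and $L$-smooth in $\|\cdot\|$, and let the oracle have variance $\sigma^2$. For $N\ge1$, put $w_t=(\frac N{N+1})^{N+1-t}$ and $\mu=\big(\frac{2L}N+\frac{2\sigma}R\sqrt N\big)^{-1}$. Start from $\x_0=\bm0$ and $\z_0=\arg\min_\K\Phi$, and for $t=1,\dots,N$ set
\[
\vv_t=\Prox_{\z_{t-1}}(\mu w_t\tilde\g_t),\qquad\x_t=\x_{t-1}+\vv_t/N,\qquad\z_t=\Prox_{\z_{t-1}}(\mu w_t\g_t).
\]
Here $\tilde\g_t$ and $\g_t$ are oracle answers at $\tilde\x_t=\x_{t-1}+\z_{t-1}/N$ and at $\x_t$, respectively. Then $\x_N\in\K$ and
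\[
\E[F(\x_N)]\ge\Big(1-\frac1e-\frac1{2eN}\Big)\OPT-\frac{2LR^2}{N^2}-\frac{4\sigma R}{\sqrt N}.
\]
\end{theorem}
The gain over $1-1/e$ does not extend to arbitrary norms. Appendix~\ref{app:hard} shows that no gain is possible in terms of the $\ell_1$ smoothness and the $\ell_1$ diameter alone.

\section{Conclusion}
For monotone DR-submodular maximization, Euclidean smoothness governs the attainable approximation ratio as well as the speed of convergence. The best ratio is $1-1/e+\Theta(1/\kappa)$, and a projected gradient method attains a ratio of this form with error $O(LR^2/T^2+\sigma R/\sqrt T)$.

Three questions remain open. The constants in the two parts of Theorem~\ref{thm:ratio} are far apart. We have no lower bound that matches the term $LR^2/T^2$, so fewer than order $\kappa$ exact gradients might suffice to pass $1-1/e$. Finally, our proofs use exact diminishing returns, and they do not cover weakly DR-submodular functions.

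\section{Proofs}
We begin with the analysis of the direction updates, which is common to both methods. We then prove Theorem~\ref{thm:mirror}, and add the thresholding argument to obtain Theorem~\ref{thm:main}.

\subsection{Preliminary lemmas}
The two methods share one notation. For Algorithm~\ref{alg:main}, take $\Phi=\frac12\|\cdot\|^2$, so that $\Prox_{\z}(\p)=\mathcal P_\K(\z+\p)$ and $\D\le R^2$ on $\K\times\K$. Let $I=\{k+1,\dots,J\}$ be the set of thresholded steps, and let $\bar\sigma=\sigma/\sqrt B$. For the mirror method, let $I=\emptyset$, $\Psi_t(\g,\x)=\g$, $\rho=N/(N+1)$ and $\bar\sigma=\sigma$.

In both cases the errors $\bm\xi_t=\g_t-\nabla F(\x_t)$ and $\tilde{\bm\xi}_t=\tilde\g_t-\nabla F(\tilde\x_t)$ have conditional mean zero and second moment at most $\bar\sigma^2$. The choice of $\mu$ gives
\begin{equation}\label{eq:mu}
\mu\le\frac N{2L},\qquad\frac{R^2}{\mu N}=\frac{2LR^2}{N^2}+\frac{2\bar\sigma R}{\sqrt N},\qquad4\mu\bar\sigma^2\le\frac{2\bar\sigma R}{\sqrt N}.
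\end{equation}
The first lemma is the standard mirror-prox inequality \cite{Nemirovski,JNT}. We include its proof for completeness.

\begin{lemma}\label{lem:prox}
If $\vv=\Prox_{\z}(\p)$ and $\z^+=\Prox_{\z}(\h)$, then for every $\y\in\K$,
\[
\ip{\h}{\y-\vv}\le\D(\y,\z)-\D(\y,\z^+)+\tfrac12\|\h-\p\|_*^2-\tfrac12\|\vv-\z\|^2 .
\]
\end{lemma}
\begin{proof}
The optimality conditions for $\z^+$ and $\vv$ give
\begin{align*}
\ip{\h}{\y-\z^+}&\le\ip{\nabla\Phi(\z^+)-\nabla\Phi(\z)}{\y-\z^+}=\D(\y,\z)-\D(\y,\z^+)-\D(\z^+,\z),\\
\ip{\p}{\z^+-\vv}&\le\ip{\nabla\Phi(\vv)-\nabla\Phi(\z)}{\z^+-\vv}=\D(\z^+,\z)-\D(\z^+,\vv)-\D(\vv,\z).
\end{align*}
Add these to $\ip{\h-\p}{\z^+-\vv}\le\frac12\|\h-\p\|_*^2+\frac12\|\z^+-\vv\|^2$. Then use $\D(\z^+,\vv)\ge\frac12\|\z^+-\vv\|^2$ and $\D(\vv,\z)\ge\frac12\|\vv-\z\|^2$.
\end{proof}

Define the noiseless thresholded gradient and the weighted regret of step $t$ by
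\[
\bm G_t=\Psi_t(\nabla F(\x_t),\x_t),\qquad r_t=\frac{w_t}N\ip{\bm G_t}{\x^*-\vv_t}.
\]
\begin{lemma}\label{lem:regret}
For $t=1,\dots,N$,
\[
\E[r_t]\le\frac{\E[\D(\x^*,\z_{t-1})-\D(\x^*,\z_t)]}{\mu N}+\frac{4\mu\bar\sigma^2}N+\beta_t,
\]
where $\beta_t=\sqrt2\,\theta\bar\sigma R\,w_t/N$ for $t\in I$, and $\beta_t=0$ otherwise.
\end{lemma}
\begin{proof}
Let $\p_t=\Psi_t(\tilde\g_t,\tilde\x_t)$ and $\h_t=\Psi_t(\g_t,\x_t)$. For $t\in I$, the map $\Psi_t$ is $1$-Lipschitz in its first argument and $2\theta L$-Lipschitz in its second, and $\theta\le1/10$. Since $\x_t-\tilde\x_t=(\vv_t-\z_{t-1})/N$, for every $t$ we have
\[
\|\h_t-\p_t\|_*\le\frac{1.2L}N\|\vv_t-\z_{t-1}\|+\|\bm\xi_t\|_*+\|\tilde{\bm\xi}_t\|_* .
\]
Using $\frac12(a+b+c)^2\le a^2+2b^2+2c^2$, $w_t\le1$ and $\mu\le N/(2L)$, we obtain
\[
\tfrac12\mu^2w_t^2\|\h_t-\p_t\|_*^2\le0.36\|\vv_t-\z_{t-1}\|^2+2\mu^2\big(\|\bm\xi_t\|_*^2+\|\tilde{\bm\xi}_t\|_*^2\big).
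\]
Lemma~\ref{lem:prox}, applied to $\mu w_t\p_t$ and $\mu w_t\h_t$, now yields
\[
\mu w_t\,\E\ip{\h_t}{\x^*-\vv_t}\le\E[\D(\x^*,\z_{t-1})-\D(\x^*,\z_t)]+4\mu^2\bar\sigma^2 .
\]
It remains to replace $\h_t$ by $\bm G_t$. The direction $\vv_t$ is determined before $\g_t$ is drawn, so $\E\ip{\bm\xi_t}{\x^*-\vv_t}=0$. For $t\notin I$ we have $\h_t-\bm G_t=\bm\xi_t$, and the replacement costs nothing. For $t\in I$ we have $\h_t-\bm G_t=(1-\theta)\bm\xi_t+\theta\bm\eta_t$, where $\|\bm\eta_t\|\le\|\bm\xi_t\|$ because $(\cdot)_+$ is $1$-Lipschitz. As $\|\x^*-\vv_t\|\le\sqrt2R$, this gives $\E\ip{\bm G_t-\h_t}{\x^*-\vv_t}\le\sqrt2\theta\bar\sigma R$. Dividing by $\mu N$ completes the proof.
\end{proof}

We measure progress by
\[
\Delta_t=\OPT-F(\x_t),\qquad\delta_t=F(\x_t)-F(\x_{t-1}),\qquad V_t=w_{t+1}\Delta_t .
\]
Since $\vv_t\ge\bm0$, the iterates increase, and \eqref{eq:concave} gives
\begin{equation}\label{eq:delta}
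\delta_t\ge\tfrac1N\ip{\nabla F(\x_t)}{\vv_t}.
\end{equation}
From $w_{t+1}=(1+1/N)w_t$ and $\Delta_{t-1}=\Delta_t+\delta_t$ we get the identity
\begin{equation}\label{eq:V}
V_t-V_{t-1}=w_t\big(\Delta_t/N-\delta_t\big).
\end{equation}
At the last step $V_N=\Delta_N$. At the first, $F(\bm0)\ge0$ and the inequality $(1+1/N)^{N+1/2}\ge e$ give
\begin{equation}\label{eq:V0}
V_0\le\rho^N\OPT\le\frac1e\Big(1+\frac1{2N}\Big)\OPT .
\end{equation}

\begin{lemma}\label{lem:plain}
If $t\notin I$, then $V_t-V_{t-1}\le r_t$.
\end{lemma}
\begin{proof}
Here $\bm G_t=\nabla F(\x_t)$, so \eqref{eq:basic} gives $\Delta_t\le\ip{\bm G_t}{\x^*}$. Substitute this and \eqref{eq:delta} into \eqref{eq:V}.
\end{proof}

\subsection{Proof of the mirror method (Proof of Theorem~\ref{thm:mirror})}
The point $\x_N$ is the average of the $\vv_t$, so it lies in $\K$. Since $\z_0$ minimizes $\Phi$ over $\K$, we have $\D(\x^*,\z_0)\le\Phi(\x^*)-\Phi(\z_0)\le R^2$. Summing Lemmas~\ref{lem:plain} and~\ref{lem:regret} over all $t$ gives
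\[
\E[\Delta_N]\le V_0+\frac{R^2}{\mu N}+4\mu\bar\sigma^2 .
\]
The theorem now follows from \eqref{eq:mu} and \eqref{eq:V0}.\qed

\subsection{Proof of the gradient method (Proof of Theorem~\ref{thm:main})}
Put $\vu=2\x_J-\x_k\in\K$. For $t\in I$, let
\[
\s_t=\big(\nabla F(\x_t)-2L(\x_t-\x_k)\big)_+,\qquad\text{so that}\qquad\bm G_t=(1-\theta)\nabla F(\x_t)+\theta\s_t .
\]
The next two lemmas hold for every realization of the noise. The first bounds the cost of thresholding.

\begin{lemma}\label{lem:cost}
For $t\in I$, we have $\Delta_t\le\ip{\bm G_t}{\x^*}+\theta^2LR^2$.
\end{lemma}
\begin{proof}
Write $\x_k=\theta\bar\vv$, where $\bar\vv=\frac1k\sum_{j\le k}\vv_j\in\K$. Set
\[
\bm d=\x^*-\bar\vv,\qquad\va=\x_t-\x_k\ge\bm0,\qquad\bm m=\nabla F(\x_t)\wedge2L\va\ge\bm0 .
\]
Then $\nabla F(\x_t)=\s_t+\bm m$ and $\bm G_t=\s_t+(1-\theta)\bm m$. Because $\x^*-\x_t=(1-\theta)\x^*+(\theta\bm d-\va)$, we have both
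\[
(\x^*-\x_t)_+\le\x^*\qquad\text{and}\qquad(\x^*-\x_t)_+\le(1-\theta)\x^*+(\theta\bm d-\va)_+ .
\]
Apply the first inequality of \eqref{eq:basic}, and then use the first bound against $\s_t$ and the second against $\bm m$:
\[
\Delta_t\le\ip{\s_t+\bm m}{(\x^*-\x_t)_+}\le\ip{\bm G_t}{\x^*}+\ip{\bm m}{(\theta\bm d-\va)_+}.
\]
In each coordinate, $m_i(\theta d_i-a_i)_+\le2La_i(\theta d_i-a_i)_+\le L\theta^2d_i^2/2$. Summing over $i$ and using $\frac12\|\bm d\|^2\le R^2$ finishes the proof.
\end{proof}

The second lemma shows that extrapolation doubles the part of the progress that survives the threshold.

\begin{lemma}\label{lem:extra}
We have $\displaystyle\sum_{t\in I}\ip{\s_t}{\x_t-\x_{t-1}}\le\frac{F(\vu)-F(\x_k)}2$.
\end{lemma}
\begin{proof}
Let $\bm b=\nabla F(\x_k)$, $\va_t=\x_t-\x_k$ and $\bm\ell=\va_J\wedge\frac{\bm b}{2L}$. For $t\in I$, DR-submodularity gives $\nabla F(\x_t)\le\bm b$, and so $\s_t\le(\bm b-2L\va_t)_+$. Fix a coordinate $i$. We have $0=a_{k,i}\le\dots\le a_{J,i}$, and a right Riemann sum of a nonincreasing function is at most its integral. Hence
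\[
\sum_{t\in I}(b_i-2La_{t,i})_+(a_{t,i}-a_{t-1,i})\le\int_0^{a_{J,i}}(b_i-2L\tau)_+\,d\tau=b_i\ell_i-L\ell_i^2 .
\]
The sum in the lemma is therefore at most $\ip{\bm b}{\bm\ell}-L\|\bm\ell\|^2$. Moreover $\x_k\le\x_k+2\bm\ell\le\vu$, so $\x_k+2\bm\ell\in\X$. Monotonicity and \eqref{eq:smooth} give
\[
F(\vu)-F(\x_k)\ge F(\x_k+2\bm\ell)-F(\x_k)\ge2\ip{\bm b}{\bm\ell}-2L\|\bm\ell\|^2 .\qedhere
\]
\end{proof}

\paragraph{The thresholded steps.}
For $t\in I$, define the surplus $c_t=\delta_t-\frac1N\ip{\s_t}{\vv_t}$. It is nonnegative by \eqref{eq:delta}, since $\s_t\le\nabla F(\x_t)$ and $\vv_t\ge\bm0$. Using \eqref{eq:delta} again,
\[
\tfrac1N\ip{\bm G_t}{\vv_t}+\theta c_t=\tfrac{1-\theta}N\ip{\nabla F(\x_t)}{\vv_t}+\theta\delta_t\le\delta_t .
\]
Substituting this and Lemma~\ref{lem:cost} into \eqref{eq:V} gives
\begin{equation}\label{eq:active}
V_t-V_{t-1}\le r_t+\frac{w_t}N\theta^2LR^2-\theta w_tc_t\qquad(t\in I).
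\end{equation}
The weights increase with $t$, and $w_{k+1}=q^2$ and $w_{J+1}=q$. In particular $V_k=q^2\Delta_k$ and $V_J=q\Delta_J$. Since $w_t/N=w_{t+1}-w_t$, we also have
\begin{equation}\label{eq:weights}
\sum_{t\in I}\frac{w_t}N=q-q^2\le\frac14 .
\end{equation}
Let $U=\OPT-F(\vu)$. By Lemma~\ref{lem:extra},
\[
\sum_{t\in I}c_t\ge F(\x_J)-\frac{F(\x_k)+F(\vu)}2=\frac{\Delta_k+U}2-\Delta_J .
\]
As $c_t\ge0$ and $w_t\ge q^2$ on $I$, it follows that
\begin{equation}\label{eq:surplus}
\sum_{t\in I}w_tc_t\ge\frac{V_k}2+\frac{q^2}2U-qV_J .
\end{equation}

\paragraph{Combining the three phases.}
Sum Lemma~\ref{lem:plain} over $t\le k$, and separately over $t>J$. Sum \eqref{eq:active} over $I$ and insert \eqref{eq:surplus}. In each of the three sums, take expectations and apply Lemma~\ref{lem:regret}, using $0\le\D\le R^2$ and \eqref{eq:weights}. The result is
\begin{align}
\E[V_k]&\le V_0+\mathcal E_1,\label{eq:p1}\\
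(1-\theta q)\E[V_J]+\tfrac{\theta q^2}2\E[U]&\le(1-\tfrac\theta2)\E[V_k]+\mathcal E_2,\label{eq:p2}\\
\E[\Delta_N]&\le\E[V_J]+\mathcal E_3,\label{eq:p3}
\end{align}
where the errors $\mathcal E_1,\mathcal E_2,\mathcal E_3$ are nonnegative and have sum
\[
\mathcal E=\frac{3R^2}{\mu N}+4\mu\bar\sigma^2+\frac{\sqrt2\,\theta\bar\sigma R}4+\frac{\theta^2LR^2}4\le\frac{106\,LR^2}{N^2}+\frac{8.5\,\bar\sigma R}{\sqrt N}.
\]
The last bound uses \eqref{eq:mu}, $\theta=20/N$, and $5\sqrt2/N\le1/(2\sqrt N)$ for $N\ge200$.

Multiply \eqref{eq:p1} by $1-\theta/2$ and \eqref{eq:p3} by $1-\theta q$, and add both to \eqref{eq:p2}. The two multipliers lie in $(0,1)$, so
\begin{equation}\label{eq:combined}
(1-\theta q)\E[\Delta_N]+\tfrac{\theta q^2}2\E[U]\le(1-\tfrac\theta2)V_0+\mathcal E .
\end{equation}
By the output rule, the left side equals $Z\cdot(\OPT-\E[F(\hat\x)])$, where
\[
Z=1-\theta q+\frac{\theta q^2}2=\Big(1-\frac\theta2\Big)+\frac\theta2(1-q)^2 .
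\]
The gain over $1-1/e$ comes from the term $\frac\theta2(1-q)^2$. Since $\log(1+1/N)\ge1/(N+1)$ and $N\ge200$,
\[
q\le\exp\Big(-\frac{N-20}{2(N+1)}\Big)\le e^{-90/201}<0.64 .
\]
Hence $Z/(1-\theta/2)\ge1+\frac{10}N(0.36)^2\ge1+\frac{1.25}N$. Together with \eqref{eq:V0}, this gives
\[
\frac{1-\theta/2}Z\,V_0\le\frac1e\cdot\frac{N+0.5}{N+1.25}\,\OPT=\Big(\frac1e-\frac{0.75}{e(N+1.25)}\Big)\OPT\le\Big(\frac1e-\frac1{4N}\Big)\OPT .
\]
Finally $Z\ge0.95$, so $\mathcal E/Z\le112LR^2/N^2+9\bar\sigma R/\sqrt N$. Dividing \eqref{eq:combined} by $Z$ proves \eqref{eq:main}.\qed

\subsection{Choice of parameters (Proofs of Theorem~\ref{thm:ratio}(i) and Corollary~\ref{cor:budget})}
Let $N_\kappa=2\lceil448\kappa\rceil$, so that $896\kappa\le N_\kappa\le898\kappa$. For $N=N_\kappa$, a $\kappa$-conditioned instance satisfies
\begin{equation}\label{eq:balance}
\frac{\OPT}{4N}-\frac{112LR^2}{N^2}\ge\frac{\OPT}{8N}\ge\frac{\OPT}{7200\kappa}.
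\end{equation}
Theorem~\ref{thm:main} with $\sigma=0$ and $B=1$ therefore proves Theorem~\ref{thm:ratio}(i).

In the corollary, $N$ is even, $200\le N\le T/2$, and $T/4\le NB\le T/2$. So at most $T$ queries are made, and the noise term in \eqref{eq:main} is at most $18\sigma R/\sqrt T$. If $N=N_\kappa$, then \eqref{eq:headline} follows from \eqref{eq:balance}. Otherwise $N_\kappa>N\ge(T-3)/2\ge0.496\,T$. In that case $1/(4N)\ge1/(7200\kappa)$ and $112/N^2\le460/T^2$, and \eqref{eq:headline} follows again.\qed

\appendix
\section{Smooth DR-Submodular Functions on Which $1-1/e+3/\kappa$ Cannot Be Exceeded}\label{app:hard}
We prove Theorem~\ref{thm:ratio}(ii). Let
\[
m=\lfloor\kappa\rfloor-4\ge16,\qquad r=\Big\lceil\frac{m^2}2\log\big(2m(T+1)\big)\Big\rceil,\qquad n=mr,
\]
and let $\K=\{\x\in[0,1]^n:\sum_ix_i\le r\}$. On $\K$ we have $\|\x-\y\|_2^2\le\|\x-\y\|_1\le2r$, so $R^2\le r$. Split the coordinates into $r$ blocks of size $m$. For each set $S$ that contains exactly one coordinate from every block, define on $[0,1]^n$
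\[
s=\frac1r\sum_{i=1}^nx_i,\qquad a=\frac1r\sum_{i\in S}x_i,\qquad z=\Big(a-\frac{s+1}m\Big)_+,\qquad F_S(\x)=1-e^{z-s}(1-z).
\]
Since $a\le\min\{1,s\}$, we have $z\le s$ and $z\le1-2/m$.

\paragraph{Monotonicity.}
The function $\zeta\mapsto e^{\zeta_+}(1-\zeta_+)$ has the continuous derivative $-\zeta_+e^{\zeta_+}$. So $F_S$ is continuously differentiable, with
\[
\partial_iF_S=\frac1re^{z-s}(1-\lambda_iz),\qquad\text{where }\lambda_i=\begin{cases}1/m&\text{if }i\in S,\\1+1/m&\text{if }i\notin S.\end{cases}
\]
This is nonnegative because $(1+1/m)(1-2/m)\le1$. As $F_S(\bm0)=0$ and $z\le1$, we have $0\le F_S\le1$.

\paragraph{Diminishing returns and smoothness.}
Where $a<(s+1)/m$, every second partial derivative equals $-e^{-s}/r^2$. Where $a>(s+1)/m$,
\[
\partial_j\partial_iF_S=-\frac{e^{z-s}}{r^2}\big[\lambda_i+\lambda_j-\lambda_i\lambda_j(1+z)\big].
\]
The bracket is nonnegative, since $\frac1{\lambda_i}+\frac1{\lambda_j}\ge\frac{2m}{m+1}\ge2-\frac2m\ge1+z$. It is at most $1-(1-\lambda_i)(1-\lambda_j)\le1+1/m$. Thus in both regions all Hessian entries lie in $[-(1+1/m)/r^2,\,0]$, and the spectral norm is at most $n(1+1/m)/r^2=(m+1)/r$.

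The gradient is continuous, and every segment splits into at most two pieces, each lying in the closure of one region. Integrating along segments shows that $F_S$ is DR-submodular and $L$-smooth with $L=(m+1)/r$.

At the indicator vector of $S$ we have $s=a=1$ and $z=1-2/m$. Hence $\OPT\ge1-\frac2me^{-2/m}\ge1-\frac2m$, and
\[
\frac{LR^2}{\OPT}\le\frac{m(m+1)}{m-2}=m+3+\frac6{m-2}\le\kappa .
\]

\paragraph{Indistinguishability.}
Choose $S$ uniformly at random. For a fixed $\x$, the quantity $a$ is an average of $r$ independent variables in $[0,1]$, and its mean is $s/m$. By Hoeffding's inequality, $\Pr[z>0]\le e^{-2r/m^2}$. When $z=0$, the value and gradient of $F_S$ at $\x$ equal those of $F_0=1-e^{-s}$, which does not depend on $S$.

Fix the random bits of the algorithm and answer its queries according to $F_0$. The queries and the output form a list of at most $T+1$ points that does not depend on $S$. With probability at least $1-(T+1)e^{-2r/m^2}\ge1-\frac1{2m}$, all these points have $z=0$. On that event the run on $F_S$ is identical, by induction on the queries. Its output then has value $1-e^{-s}\le1-1/e$, because $s\le1$ on $\K$.

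Averaging over the random bits, we find a set $S$ with $\E[F_S(\hat\x)]\le1-\frac1e+\frac1{2m}$. For this $S$,
\[
\frac{\E[F_S(\hat\x)]}{\OPT}\le\Big(1-\frac1e+\frac1{2m}\Big)\frac m{m-2}\le1-\frac1e+\frac{1.77}{m-2}\le1-\frac1e+\frac3\kappa,
\]
where the last step uses $m-2\ge\kappa-7\ge0.65\kappa$.\qed

\medskip
The same functions are $(1+1/m)/r^2$-smooth in $\ell_1$, and any two points of $\K$ are within $\ell_1$ distance $2r$. So the $\ell_1$ analogue of $LR^2/\OPT$ stays bounded as $m\to\infty$, while the bound on the ratio tends to $1-1/e$. Theorem~\ref{thm:ratio}(i) therefore fails if both smoothness and diameter are measured in $\ell_1$.

\section{An Example Showing That the Noise Term Is Necessary}\label{app:noise}
A lower bound of this order is known \cite{HKMS}. The following simple example shows that it persists for $\kappa=1$. Let $\K$ be the probability simplex in $\R^4$, so that $R=1$. Let $F(\x)=\epsilon x_j$, where $j$ is uniformly random and $\epsilon=\sigma/(2\sqrt T)$. This function is $L$-smooth for every $L>0$. The oracle returns $4T\nabla F$ with probability $1/(4T)$, and $\bm0$ otherwise. It is unbiased, with variance at most $4T\epsilon^2=\sigma^2$.

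Among $T$ answers, a nonzero one occurs with probability at most $1/4$. If none occurs, the output is independent of $j$. Hence every algorithm has
\[
\E[F(\hat\x)]\le\frac\epsilon4+\frac\epsilon4\le\Big(1-\frac1e\Big)\OPT-\frac{\sigma R}{16\sqrt T}.
\]
\end{document}
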